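\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Generating the low-discrepancy ensemble\\ for Quasi-Monte Carlo:\\
rapid annealing and a computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quasi-Monte Carlo error estimates of Hoogland and Kleiss refer to an
ensemble: $N$ random points in $D$ dimensions, conditioned to have a low
quadratic discrepancy. We ask whether this ensemble can be generated. Suppose
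that the discrepancy is translation invariant, that its parameters are
polynomially bounded, and that the effective number $M$ of constrained Fourier
modes obeys $1+M\le N/(D\log N)^{40}$. We prove that the Gibbs form of the
ensemble then satisfies a Poincar\'e inequality with an absolute constant, up to
a superpolynomially small remainder, and that simulated annealing samples it in
polynomial time. For the diaphony in any fixed dimension, this produces an almost
uniformly random point set among all those below a given discrepancy, down to a
power of $\log N$ times the minimum. The condition on $M$ is nearly optimal: for
any $\tau>0$, sampling all such Gibbs ensembles with $M\le N^{1+\tau}$ in
polynomial time is impossible unless $\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction}

The error estimate of classical Monte Carlo can be trusted because it describes
the distribution from which the points are actually drawn. To obtain something
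similar for Quasi-Monte Carlo, Hoogland and Kleiss \cite{HK} considered
independent uniform points conditioned on the value $s$ of their discrepancy, and
computed the error distribution over this ensemble for $N\to\infty$ at fixed $s$.
To use such a result one must assume that the point set at hand is a typical
member of the ensemble, and there is no reason why a lattice or a digital net
should be. The assumption would be unnecessary if one could draw from the
ensemble itself. Rejection is hopeless: in the one-dimensional model of
\cite{HK}, the limiting probability of a small $s$ is roughly $e^{-\pi^2/2s}$,
and good point sets have $s$ of order $1/N$.

The same obstacle arises for the Gibbs form of the ensemble, in which a point set
with discrepancy $D_N$ has weight $e^{-\lambda D_N/2}$. Rouault, Bardenet and
Ma\"{\i}da \cite{RBM1,RBM2} advocate measures of this type for integration, and
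point to the lack of a sampling guarantee as a main open issue. Annealing-type
searches for uniform designs are long established as heuristics \cite{WF}.
Scrambling, thinning and related methods \cite{Owen,DM,SV} do give random point
sets of low discrepancy, but with laws of their own. For mean-field particle
systems there are Poincar\'e and log-Sobolev inequalities uniform in $N$
\cite{GLWZ,Wang,CNZ,Ros}, which give mixing from general initial states. They are
designed for fixed $\lambda$, where the discrepancy is of the same order as for
random points. The constants for general positive definite interactions
\cite{Wang,CNZ} grow at least exponentially in $\lambda$, whereas a nearly optimal
diaphony requires $\lambda=N^{2-o(1)}$. Repulsion of polynomially growing
strength has been treated for Ising spins with a single repulsive mode \cite{MS}.

In this paper we show that the relevant quantity is the number $M$ of Fourier
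modes that the weight effectively constrains. For any translation-invariant
quadratic discrepancy, under polynomial bounds on $\lambda$ and on the
strengths of the modes, the condition $1+M\le N/(D\log N)^{40}$ implies that
\[
\Var F\le\tfrac12\,\Ex|\nabla F|^2+e^{-c(D\log N)^2}\|F\|_\infty^2
\]
for large $N$ and all smooth functions $F$ of the point set. For independent
points the best constant is $1/4\pi^2$, so that the constraints cost only a
bounded factor and a very small remainder. We deduce that Metropolis annealing
generates the Gibbs ensemble in polynomial time. With a rejection step it also
generates the conditioned ensemble, with the discrepancy fixed to any inverse
polynomial accuracy. Conversely, the inequality can fail at $M\le2N$, and
sampling the Gibbs ensemble is NP-hard at $M\le N^{1+\tau}$. Our polynomials have
high degree, and we make no claim of practical efficiency.

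We use the stochastic localization of Eldan and Chen--Eldan \cite{Eldan,CE}.
That covariance bounds for \emph{typical} localized measures give a weak
Poincar\'e inequality \cite{RW}, and hence a guarantee for annealing, is the
framework of Huang, Mohanty, Rajaraman and Wu \cite{HMRW}. Our work lies in
proving these bounds. We exchange points between two copies of the system, in the
spirit of the duplication arguments of \cite{Gin,RS}. This leads to an integral
of a product of cosines, of a kind familiar from combinatorial discrepancy
\cite{KLP,HR}. We control that integral without approximating it by a Gaussian
one, and this allows $M$ to be almost as large as $N$.

Section 2 fixes the ensembles and the assumptions. Section 3 treats two copies of
a point set, and section 4 derives the main inequality. Section 5 turns it into
an algorithm. In section 6 we apply this to the two models of \cite{HK}, in any
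fixed dimension, and in section 7 we give the models that show where it must stop.

\section{Notation and definitions}

We identify the unit cube with the torus $K=\R^D/\Z^D$, and write a point set as
$x=(x_1,\dots,x_N)\in K^N$. Each mode $n\in\Z^D\setminus\{0\}$ has a strength
$\sigma_n=\sigma_{-n}\ge0$; sums over $n$ always omit $n=0$. With
$\beta(z)=\sum_n\sigma_n^2e^{2\pi in\cdot z}$ and
$S_n(x)=\sum_ke^{2\pi in\cdot x_k}$, the discrepancy is
\[
D_N(x)=\frac1N\sum_{k,l}\beta(x_k-x_l)=\frac1N\sum_n\sigma_n^2|S_n(x)|^2 .
\]
This includes all the discrepancies of \cite{HK}. The integration error for
$f\in L^2(K)$ is $\eta=N^{-1}\sum_kf(x_k)-\int f$.

The \emph{conditioned ensemble} $U_{s',s}$ is the uniform law on
$\{s'\le D_N\le s\}$. The ensemble of \cite{HK} corresponds to $s'\uparrow s$.
The \emph{Gibbs ensemble} $P_\lambda$ has density proportional to $e^{-H}$, where
$H=\lambda D_N/2$. By translation invariance each $x_k$ is uniform under
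$P_\lambda$. We put
\[
M(\lambda)=\sum_n\frac{\lambda\sigma_n^2}{1+\lambda\sigma_n^2},\qquad
s(\lambda)=\sum_n\frac{\sigma_n^2}{1+\lambda\sigma_n^2},\qquad L=D\log N .
\]
Thus $M(\lambda)$ is a smooth count of the modes with $\lambda\sigma_n^2\gtrsim1$.
The equation $s=s(\lambda)$ locates the saddle point $t=-\lambda/2$ of the
integral for the discrepancy distribution in \cite{HK}.

Our assumption is that, for some constant $A\ge1$,
\begin{equation}\label{A}
\sum_n\sigma_n^2|n|^{1/A}\le N^A,\qquad 0\le\lambda\le N^A,\qquad
1+M(\lambda)\le N/L^{40}.
\end{equation}
The dimension and the strengths may depend on $N$. If (\ref{A}) holds, it also
holds for every smaller $\lambda$. In sections 2--5 we assume (\ref{A}) and
$N\ge N_0(A)$. The letters $c,C$ denote positive constants that depend only on
$A$ and may change from line to line. Note that $D\le L\le N^{1/40}$ and
$N^{CD}=e^{CL}$. We write $\gamma_u$ for the centred Gaussian density with
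covariance $uI$. A standard Gaussian vector $\zeta\in\R^D$ satisfies
$\Pro(|\zeta|>t)\le2^{D/2}e^{-t^2/4}$.

Deleting the modes with $|n|>N^{A(2A+2)}$ changes $D_N$ by at most $N^{-A-1}$,
and the density of $P_\lambda$ by a factor within $e^{\pm1/N}$. \emph{In sections
3 and 4 these modes are deleted}, and we restore them at the end. Then $D_N$, $H$
and their first two derivatives are bounded by $N^C$. We fix
\[
u_0=\log N,\qquad u_1=N^{-A_1}.
\]
Here $A_1=A_1(A)$ is so large that $\|\nabla^2H\|\le1/(2u_1)$, and that the
truncated $D_N$ varies by at most $N^{-A-1}$ over distances $2N\sqrt{u_1}$.

A \emph{Metropolis step} does nothing with probability $1/2$. Otherwise it picks
$k$ uniformly, draws $w$ from $\gamma_{2u_1}$, and proposes the point set
$x^{k,w}$ in which $x_k$ is replaced by $x_k+w$. The proposal is accepted with
probability $\min(1,e^{H(x)-H(x^{k,w})})$. The Dirichlet form of this chain is
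\begin{multline*}
\cD(F)=\frac1{4N}\sum_k\iint\min\{P_\lambda(x),P_\lambda(x^{k,w})\}\\
\times\bigl(F(x)-F(x^{k,w})\bigr)^2\gamma_{2u_1}(w)\,dw\,dx .
\end{multline*}
A step costs $O(N)$ evaluations of $\beta$.

Two geometric inequalities will be needed. The first is that of Pr\'ekopa and
Leindler: if $f_1,f_2,f_3\ge0$ are measurable and
$f_1(a)f_2(b)\le f_3(\frac{a+b}2)^2$ for all $a,b$, then
$\int f_1\int f_2\le(\int f_3)^2$. The second is the dual Sudakov inequality
\cite[\S3.3]{LT}. Let $\|\cdot\|_X$ be a norm on a Euclidean space with standard
Gaussian vector $\zeta$. Then for all $R,t>0$, a Euclidean ball of radius $R$ is
covered by at most $\exp(C(R\,\Ex\|\zeta\|_X/t)^2)$ sets of $X$-diameter $t$.

\section{Two copies of a point set}

Suppose that a point set from $P_\lambda$ is observed with Gaussian noise of
variance $u\in[u_1,u_0]$, with outcome $y$. Its conditional law is the projection
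to $K^N$ of
\[
P_{u,y}(dx)\propto e^{-H(x)}\prod_k\gamma_u(x_k-y_k)\,dx,\qquad x\in\R^{DN}.
\]
We always write $r=\sqrt u$. Our aim is to show that the points are almost
uncorrelated under $P_{u,y}$.

Take two independent copies $x,x'$. For $\eps\in\{\pm1\}^N$, exchange $x_k$ and
$x'_k$ whenever $\eps_k=-1$, and call the resulting collection of pairs an
\emph{orbit}. The Gaussian factors are constant on an orbit. So is the first term in
\[
H(x)+H(x')=\frac{\lambda}{4N}\sum_n\sigma_n^2
\bigl(|S_n(x)+S_n(x')|^2+|S_n(x)-S_n(x')|^2\bigr).
\]
To describe the second term, let $\cV$ be the space of real trigonometric
polynomials with frequencies in $\{n:\lambda\sigma_n\ne0\}$, with the norm
\[
\|\phi\|_\lambda^2=2N\sum_n|\hat\phi_n|^2/(\lambda\sigma_n^2).
\]
The standard Gaussian element $\phi$ of $\cV$ has covariance function
$\lambda\beta/2N$. Fix a pair in the orbit, and let $G$ be the covariance matrix of
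$(\phi(x_k)-\phi(x'_k))_{k\le N}$. Conditionally on the orbit, the signs have the law
\begin{equation}\label{ising}
\Pro(\eps)\propto\exp(-\eps^TG\eps/2).
\end{equation}

We first study such laws in general. On the range of a positive semidefinite
matrix $G$ we use the scalar product $(a,b)_G=a^TG^{-1}b$ and the cost
\[
\cE_G(a)=\|a\|_G^2+\sum_k\sin^2a_k .
\]

\begin{lemma}\label{signs}
Let $G_{kk}\le N^C$ for all $k$. Suppose that, for $L^6\le E\le4N^2$, the set
$\{\cE_G\le E\}$ is a union of at most $\exp(E/L^{12})$ sets of diameter at most
$L^{-8}$ in $\|\cdot\|_\infty$. Then the law (\ref{ising}) satisfies
\begin{align}
\Ex e^{g\cdot\eps}&\le2e^{|g|^2}&&(\|g\|_\infty\le1),\label{sa}\\
\Ex((g+h)\cdot\eps)^2&\le(1+L^{-11})(|g|^2+\|h\|_G^2)
 &&(g\in\R^N,\ h\in\operatorname{range}G),\label{sb}\\
\sum_{k\ne j}(\Ex\eps_j\eps_k)^2&\le CL^{-12}&&(1\le j\le N).\label{sc}
\end{align}
\end{lemma}

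\begin{proof}
In this proof $\phi\in\R^N$ is a centred Gaussian vector with covariance $G$.
Since $e^{-\eps^TG\eps/2}=\Ex e^{i\phi\cdot\eps}$, we have for complex $g$
\begin{equation}\label{fourier}
Z\,\Ex e^{g\cdot\eps}=\Ex\prod_k\cos(\phi_k-ig_k),\qquad Z=\Ex\prod_k\cos\phi_k .
\end{equation}
Call $\phi$ \emph{small} if $\|\phi\|_\infty\le L^{-6}$, and \emph{large}
otherwise. Let $Z_0>0$ be the contribution of small $\phi$ to $Z$. For real $g$
with $\|g\|_\infty\le1$ put $\omega_g(\phi)=\prod_k|\cos(\phi_k-ig_k)|$. We claim that
\begin{equation}\label{large}
\Ex\bigl[(1+\|\phi\|_G^2)\,\omega_g(\phi);\ \phi\text{ large}\bigr]
\le e^{|g|^2-L^5}Z_0 .
\end{equation}

A $G$-ball of radius $N^{-C}$ about the origin consists of small vectors, so
$Z_0\ge e^{-CN\log N}$. As $\omega_g\le e^{|g|^2}$, the region $\|\phi\|_G>N$
contributes at most $e^{|g|^2-N^2/5}$ to (\ref{large}), which is negligible.

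Let $\phi$ be large with $\|\phi\|_G\le N$. Put $\delta=L^{-8}$,
$J=\lceil3\log N\rceil$ and
\[
E_j(\phi)=\min\{\cE_G(a):\|a-\phi\|_\infty\le j\delta\}.
\]
At $E=L^6$ the hypothesis allows only one set, and that set contains $0$. Hence
$\cE_G(a)\le L^6$ implies $\|a\|_\infty\le\delta$, and so $E_J(\phi)>L^6$. Since
$E_0(\phi)\le2N^2$, some $j<J$ has $E_j(\phi)\le2E_{j+1}(\phi)$. Let $E$ be the
power of two with $E/2<E_j(\phi)\le E$; then $L^6<E\le4N^2$. Choose a point $\psi$
in each of the sets covering $\{\cE_G\le E\}$. We find that $\phi$ lies in one of
the cells
\[
\mathcal C(j,E,\psi)=\{\phi:\ \|\phi-\psi\|_\infty\le(j+1)\delta,\ \
E_{j+1}(\phi)>E/4\}.
\]
If $a+b$ and $a-b$ lie in the same cell, then $\|b\|_\infty\le(j+1)\delta$.
Consequently $b$ is small, and $\cE_G(a)>E/4$.

For real numbers $a,b,g$ with $|b|\le1/2$ and $|g|\le1$, the identity
$|\cos(a-ig)|^2=\cos^2a+\sinh^2g$ and the arithmetic-geometric mean inequality give
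\begin{align}
|\cos(a+b-ig)\cos(a-b-ig)|&\le\cos^2b+\sinh^2g-\sin^2a\cos2b\notag\\
&\le\cos^2b\,\exp\bigl(2g^2-\tfrac12\sin^2a\bigr).\label{trig}
\end{align}
Together with the parallelogram law, this verifies the Pr\'ekopa--Leindler
hypothesis, on the range of $G$, for
\begin{gather*}
f_1(\phi)=f_2(-\phi)=1_{\mathcal C}(\phi)\,\omega_g(\phi)\,e^{-\|\phi\|_G^2/2},\\
f_3(b)=e^{|g|^2-E/16}\,1_{\{b\text{ small}\}}\,\omega_0(b)\,e^{-\|b\|_G^2/2}.
\end{gather*}
Therefore $\Ex[\omega_g;\mathcal C]\le e^{|g|^2-E/16}Z_0$. There are at most
$Je^{E/L^{12}}$ cells for each $E$, and $1+\|\phi\|_G^2\le2N^2$. Summation over
$E>L^6$ proves (\ref{large}).

In particular $|Z/Z_0-1|\le e^{-L^5}$. For small $\phi$, (\ref{trig}) with $a=0$
gives $\omega_g\le e^{|g|^2}\omega_0$, and (\ref{sa}) follows.

Next, a shift of the Gaussian variable in (\ref{fourier}) gives
\[
Z\,\Ex e^{it(g+h)\cdot\eps}
=\Ex\Bigl[e^{t(h,\phi)_G-t^2\|h\|_G^2/2}\prod_k\cos(\phi_k+tg_k)\Bigr].
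\]
Differentiate twice at $t=0$. In each of the $O(N^2)$ resulting terms at most two
of the cosines are missing. Since $1\le|\cos(\phi_k-i)|$, the contribution of
large $\phi$ to each term is controlled by (\ref{large}). Let $\Ex_0$ refer to the
probability law obtained by restricting to small $\phi$ and weighting by
$\prod_k\cos\phi_k$. Then
\begin{multline*}
\Ex((g+h)\cdot\eps)^2=\|h\|_G^2+\sum_kg_k^2(1+\Ex_0\tan^2\phi_k)\\
-\Ex_0\Bigl((h,\phi)_G-\sum_kg_k\tan\phi_k\Bigr)^2+O(e^{-L^4})(|g|^2+\|h\|_G^2).
\end{multline*}
This implies (\ref{sb}). Taking $h=0$ and $T_{jk}=\Ex_0\tan\phi_j\tan\phi_k$, we get
$\Ex\eps\eps^T=I+\operatorname{diag}T-T+O(e^{-L^4})$ in operator norm. The left
side is positive semidefinite, so $0\le T\le2I$. Hence
$(T^2)_{jj}\le2T_{jj}\le4L^{-12}$, which gives (\ref{sc}).
\end{proof}

To verify the hypothesis of Lemma \ref{signs} we first average the cost over the
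points. For $\phi\in\cV$ put $\Delta_w\phi(z)=\phi(z+w)-\phi(z)$ and
\[
\cE_u(\phi)=\|\phi\|_\lambda^2+N\,\Ex\sin^2\Delta_w\phi(z),\qquad
[\phi]_u=\sup_{|w|\le3L^2r}\|\Delta_w\phi\|_\infty .
\]
In the expectation, $z$ is uniform and $w$ is independent with density
$\gamma_{2u}$. The difficulty is that the sine does not see multiples of $\pi$.
We overcome it by building up each translation from very short ones.

\begin{lemma}\label{entropy}
For $0<E\le N^3$ and $N^{-2}\le\delta\le1$, the set $\{\cE_u\le E\}$ can be split
into at most $\exp(E/(L^{30}\delta^2))$ pieces of diameter at most $\delta$ in
$[\cdot]_u$.
\end{lemma}

\begin{proof}
Give $\cV$ the Euclidean norm $\|\psi\|_*^2=\|\psi\|_\lambda^2+N\int\psi^2$. Its
standard Gaussian element has variance at most $M(\lambda)/N\le L^{-40}$ at each
point. By Bernstein's inequality, the supremum norm on $\cV$ is at most twice the
maximum over a grid of $e^{CL}$ points. The expected supremum norm of the
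Gaussian element is therefore at most $CL^{-39/2}$.

We have $\sin^2\Delta_w\phi=\frac14|\Delta_we^{2i\phi}|^2$. For $|w|\le3L^2r$ the
multiplier $|e^{2\pi in\cdot w}-1|^2$ is at most $CL^4\min(1,u|n|^2)$, while its
average over $\gamma_{2u}$ is at least $c\min(1,u|n|^2)$. Parseval's identity for
$e^{2i\phi}$ thus gives
\[
N\int\sin^2\Delta_w\phi\le CL^4E\qquad\text{if }\cE_u(\phi)\le E,\ |w|\le3L^2r .
\]
Fix such a $w$, and consider a subset of $\{\cE_u\le E\}$ on which the functions
$\Delta_w\phi$ differ by at most $1$ in supremum norm. For $|a-a'|\le1$ we have
$|a-a'|\le\frac\pi2(|\sin a|+|\sin a'|)$. Also
$\|\Delta_w\phi\|_\lambda\le2\|\phi\|_\lambda$. So these functions differ by at
most $CL^2\sqrt E$ in $\|\cdot\|_*$. By the dual Sudakov inequality, the subset
splits into at most
\begin{equation}\label{refine}
\exp\bigl(CE/(L^{35}\delta'^2)\bigr)
\end{equation}
pieces, on each of which the $\Delta_w\phi$ differ by at most $\delta'$ in
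supremum norm.

Let $t_i=2^{-i}\cdot3L^2r$ and $\delta'=\delta/(DJ+1)$. Since
$|\nabla\phi|\le N^C$ on $\{\cE_u\le E\}$, we can choose $1\le J\le C\log N$ such
that $\|\Delta_w\phi\|_\infty\le\delta'/2$ there whenever $\|w\|_\infty\le t_J$.
For each coordinate vector $e_\mu$ we refine the partition successively for
$w=t_ie_\mu$, with $i=J-1,\dots,1$. Each refinement is allowed, because the
preceding one ensures that within a piece
\[
\|\Delta_w(\phi-\phi')\|_\infty\le2\|\Delta_{w/2}(\phi-\phi')\|_\infty\le2\delta'\le1 .
\]
Every $w$ with $|w|\le t_0$ is a sum of at most $DJ$ vectors $\pm t_ie_\mu$ with
$1\le i\le J$, and a remainder with components at most $t_J$ in absolute value.
The final pieces therefore have diameter at most $\delta$. Their number is at
most the $DJ$-th power of (\ref{refine}), which is at most
$\exp(CE/(L^{32}\delta^2))$.
\end{proof}

We pass from the averaged cost to the actual one by counting the points in level
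sets, much as in proofs of restricted isometry \cite{HavR}. Let $\bar u$ be the
smallest of the numbers $u_0(1+N^{-4})^{-i}$, $i=0,1,\dots$, that is at least $u$.
Let $E$ and $\delta$ be powers of two with $L^8\le E\le4N$ and
$1/(2N)\le\delta\le1$. Split $\{\cE_{\bar u}\le E\}$ as in Lemma \ref{entropy},
with diameter $\delta/4$, and fix a representative $\psi$ of each piece. For
$v\in K$, and independent $z,z'$ with density $\gamma_{\bar u}(\cdot-v)$, set
\[
b(v)=\Pro\bigl(|\sin(\psi(z)-\psi(z'))|>3\delta/4\bigr),\qquad m=N\int_Kb .
\]
We call $(E,\delta,\psi)$ a \emph{test} if $m\ge E/(\delta^2L^{3/2})$. By Lemma
\ref{entropy},
\begin{equation}\label{tests}
\sum_{\text{tests}}e^{-m/400}\le e^{-L^6}.
\end{equation}

Write the density of $x_k$ under $P_{u,y}$ as $R_k(z)\gamma_u(z-y_k)$. We say that
$(u,y)$ is \emph{regular} if
\begin{itemize}
\item[(R1)] $\sum_kb(y_k)\ge m/20$ for every test;
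\item[(R2)] for every $k$, $|R_k(z)-1|\le L^{-2}$ when $|z-y_k|\le Lr$, and
$R_k\le e^{L^2/8}$ everywhere.
\end{itemize}
Let $W=\{x:|x_k-y_k|\le L^2r\text{ for all }k\}$. Condition (R2) implies
\begin{equation}\label{tails}
P_{u,y}(|x_k-y_k|>Lr)\le e^{-L^2/9},\qquad P_{u,y}(W^c)\le e^{-L^4/5}.
\end{equation}
A pair $(x,x')$ is \emph{good} if it lies in $W\times W$ and, for all $\phi\in\cV$,
\begin{equation}\label{good}
\cE_{\bar u}(\phi)\le L^2\max\Bigl\{L^6,\
\|\phi\|_\lambda^2+\sum_k\sin^2(\phi(x_k)-\phi(x'_k))\Bigr\}.
\end{equation}
This is a property of the orbit. The norm $\|a\|_G$ is the least
$\|\phi\|_\lambda$ for which $a_k=\phi(x_k)-\phi(x'_k)$ for all $k$. Hence Lemma
\ref{entropy}, at level $L^2E$ and with $\delta=L^{-8}$, shows that \emph{Lemma
\ref{signs} applies on every good orbit}.

Good pairs give concentration, and concentration gives good pairs. We express
this as a gap in the possible values of a single number. Let
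$Q=P_{u,y}(\,\cdot\mid W)$ and
\[
\Gamma=\sup_\Phi\ e^{\Ex_Q\Phi/4}\,\Ex_Qe^{-\Phi}.
\]
The supremum is over all \emph{counts}, by which we mean functions
$\Phi(x)=\sum_ka_k(x_k)$ with measurable $a_k$ taking values in $[0,1]$.

\begin{lemma}\label{gap}
If $(u,y)$ is regular and $\Gamma\le4$, then $\Gamma\le3$. Moreover, two
independent samples from $P_{u,y}$ then form a good pair with probability at
least $1-e^{-L^4/6}$.
\end{lemma}

\begin{proof}
Fix any $x'\in W$. For a test $(E,\delta,\psi)$, let $\Phi(x)$ be the number of
$k$ with $|\sin(\psi(x_k)-\psi(x'_k))|>3\delta/8$. If $x_k$ had the density
$\gamma_{\bar u}(\cdot-y_k)$, the $k$-th event would have probability at least
$b(y_k)/2$, by the triangle inequality for $|\sin|$. Replacing $\bar u$ by $u$
changes this probability by at most $1/N$. Regularity and (\ref{tails}) now give
\[
\Ex_Q\Phi\ge(1-L^{-2})m/40-C\ge m/50 .
\]
From $\Gamma\le4$ we get $Q(\Phi\le m/400)\le4e^{-m/400}$. By (\ref{tests}), all
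tests have $\Phi>m/400$, except with probability $4e^{-L^6}$.

We check that such an $x$ forms a good pair with $x'$. In (\ref{good}) we may
assume that $\cE_{\bar u}(\phi)>L^8$ and
$\|\phi\|_\lambda^2<\cE_{\bar u}(\phi)/2$, so that $\cE_{\bar u}(\phi)<2N$. Take
the power of two $E$ with $E/2<\cE_{\bar u}(\phi)\le E$. With $z,w$ as in the
definition of $\cE_{\bar u}$, put
\[
X=|\sin\Delta_w\phi(z)|\,1_{\{|w|\le3L^2\sqrt{\bar u}\}} .
\]
Then $N\Ex X^2\ge E/4-1$. Also
$X^2\le N^{-2}+\sum_\delta4\delta^21_{\{X>\delta\}}$, where the sum runs over the
$O(\log N)$ allowed values of $\delta$. So one of these values satisfies
$N\Pro(X>\delta)\ge E/(\delta^2L^{3/2})$. If $\psi$ represents the piece that
contains $\phi$, it follows that $(E,\delta,\psi)$ is a test. Therefore
\[
\sum_k\sin^2(\phi(x_k)-\phi(x'_k))\ge\frac m{400}\Bigl(\frac\delta8\Bigr)^2\ge E/L^2,
\]
as required. Together with (\ref{tails}) this proves the last assertion.

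Now let $\Phi$ be any count. On each good orbit apply (\ref{sa}) with
$g_k=(a_k(x'_k)-a_k(x_k))/2$. Since $|g|^2\le(\Phi(x)+\Phi(x'))/4$, we obtain
\[
\Ex_{Q\otimes Q}\bigl[1_{\rm good}\,e^{\Phi(x')/4-3\Phi(x)/4}\bigr]\le2 .
\]
Goodness is symmetric, so for \emph{every} $x\in W$ the bad $x'$ have probability
at most $4e^{-L^6}$. By Jensen's inequality and $\Phi\le N$, the integral of
$1_{\rm good}\,e^{\Phi(x')/4}$ over $x'$ is at least $\frac23e^{\Ex_Q\Phi/4}$.
Thus $\Gamma\le3$.
\end{proof}

The number $\Gamma$ is continuous in $(\lambda,u,y)$. Indeed, in the variable
$(x-y)/r$, the law $Q$ has a positive and jointly continuous density on a fixed
compact set, and counts lie between $0$ and $N$. It follows that \emph{the bound
$\Gamma\le3$ persists along any continuous path of regular parameters}.

\section{The relaxation inequality}

We now construct such a path. We first raise $\lambda$ at the noise level $u_0$,
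where the observation reveals almost nothing, and then lower the noise to $u_1$.

Let $\theta_u$ be the one-dimensional Gaussian density of variance $u$, summed
over integer translates. Then $\theta_{u_0}=1+O(N^{-2\pi^2})$. So for every $y$,
the projection of $P_{u_0,y}$ to $K^N$ has density $1+O(N^{-10})$ with respect to
$P_\lambda$. The same holds for the projection of $Q$: the translates excluded by
$W$ are negligible, since $\gamma_u(z)\le2^{D/2}e^{-L^4/4}\gamma_{2u}(z)$ for
$|z|>L^2r$. Likewise $b=m/N+O(N^{-10})$, and $R_k=1+O(N^{-10})$ because the
marginals of $P_\lambda$ are uniform.

Hence $(u_0,y)$ is regular, and this remains true for all smaller $\lambda$. At
$\lambda=0$ the points are independent and $\Gamma\le1$. We conclude that
$\Gamma\le3$ at $(\lambda,u_0,y)$ for all $y$. In particular, counts on $K^N$ satisfy
\begin{equation}\label{chernoff}
\Ex_\lambda e^{-\Phi}\le4e^{-\Ex_\lambda\Phi/4}.
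\end{equation}

At lower noise the marginals are no longer fixed by symmetry. We control them
through the influence of one point on the others. Write $x_{-j}=(x_k)_{k\ne j}$
and $\bar x_j(z)=\Ex_{u,y}[x_{-j}\mid x_j=z]$. Since $0\le H\le N^C$, the Gaussian
tail bound gives $\Ex_{u,y}|x-y|^2\le N^Cu$. The same holds for $x_{-j}-y_{-j}$
conditionally on $x_j$. Differentiation under the integral then shows that
$\log R_j$ and $\bar x_j/r$ are $N^C$-Lipschitz in $z$. Both are periodic.

\begin{lemma}\label{influence}
Let $(u,y)$ be regular, with $\Gamma\le3$. If $z,z'$ lie within $4Lr$ of $y_j$ and
$R_j(z),R_j(z')\ge1/2$, then $|\bar x_j(z)-\bar x_j(z')|\le CL^{-4}r$.
\end{lemma}

\begin{proof}
For two independent copies, let $\Omega$ be the event that $|x_j-z|$ and
$|x'_j-z'|$ are at most $rN^{-C_1}$. Take $C_1$ large. The Lipschitz bounds show
that $\Ex[x_{-j}-x'_{-j}\mid\Omega]$ is within $r/N$ of
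$\bar x_j(z)-\bar x_j(z')$, and that $\Pro(\Omega)\ge e^{-20L^2}$.

On an orbit, $\Omega$ depends only on $\eps_j$. The symmetry $\eps\to-\eps$ gives
$\Ex[\eps_k\mid\eps_j]=\eps_j\Ex\eps_j\eps_k$. On good orbits
$|x_k-x'_k|\le2L^2r$, so (\ref{sc}) implies
\[
\bigl|\Ex[(x_{-j}-x'_{-j})1_\Omega1_{\rm good}]\bigr|\le CL^{-4}r\,\Pro(\Omega).
\]
By Lemma \ref{gap} and the Cauchy--Schwarz inequality, the other pairs contribute
at most $N^Cre^{-L^4/12}$. This is negligible compared with $L^{-4}r\,\Pro(\Omega)$.
\end{proof}

\begin{lemma}\label{path}
Let $x^*$ have law $P_\lambda$, and let $y(u)=x^*+B(u)$, where $B$ is an
independent standard Brownian motion in $\R^{DN}$. With probability at least
$1-e^{-cL^2}$, $(u,y(u))$ is regular and has $\Gamma\le3$ for all $u\in[u_1,u_0]$.
\end{lemma}

\begin{proof}
We begin with (R1). Fix a value of $\bar u$ and a test. Integrate over the noise,
using $e^{-b}\le1-b/2$, and apply (\ref{chernoff}). This gives
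\[
\Ex\exp\Bigl(-\sum_kb(y_k(\bar u))\Bigr)\le4e^{-m/8}.
\]
There are at most $N^C$ values of $\bar u$. By (\ref{tests}), all these sums are
at least $m/16$, except with probability $N^Ce^{-L^6}$. Except with probability
$e^{-N}$, we also have $|y_k(u)-y_k(\bar u)|\le\sqrt{\bar u}/N$ for all $k$ and
$u$. Such displacements change each sum by at most $C$, so (R1) holds for all $u$.

For (R2), define
\[
p_j(z;u,y)=\int P_\lambda(z,x_{-j})\prod_{k\ne j}\gamma_u(x_k-y_k)\,dx_{-j},
\]
where the integral is over $\R^{D(N-1)}$. This is the density of $y_{-j}(u)$ on
the torus, given $x^*_j=z$. As a function of $z$ it is proportional to $R_j$. Put
\[
\ell_{j,w}(u)=\log\frac{p_j(x_j^*+w;u,y(u))}{p_j(x_j^*;u,y(u))},
\]
so that $\ell_{j,w}(u_0)=O(N^{-10})$.

Condition on $x_j^*$ and use the reversed time $t=u_0-u$. By the time-reversal
formula for diffusions \cite{HP}, on the torus
\[
dy_{-j}=\nabla_y\log p_j(x_j^*;u,y)\,dt+d\tilde B
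\]
for a Brownian motion $\tilde B$. Each $p_j(z;\cdot,\cdot)$ is a smooth positive
solution of $\partial_up=\frac12\Delta_yp$, and
$\nabla_y\log p_j=(\bar x_j(z)-y_{-j})/u$. It\^o's formula therefore gives
\begin{equation}\label{ito}
d\ell_{j,w}=v\cdot d\tilde B-\tfrac12|v|^2dt,\qquad
v=\frac{\bar x_j(x_j^*+w)-\bar x_j(x_j^*)}u .
\end{equation}

Choose a periodic grid with $e^{CL}$ points in $K$, so fine that each $w$ has a
grid point $w'$ with $|w-w'|\le\sqrt{u_1}$ and $|\ell_{j,w}-\ell_{j,w'}|\le1/N$.
With probability at least $1-e^{-cL^2}$, the following hold for all $j$, all grid
points $w'$ and all $u\in[u_1,u_0]$:
\begin{itemize}
\item[(a)] $|y_j(u)-x^*_j|\le Lr$;
\item[(b)] $\ell_{j,w'}(u)\le L^2/10$;
\item[(c)] $|\int_0^tv\cdot d\tilde B|\le L^{-2}/10$ whenever
$\int_0^t|v|^2\le L^{-13/2}$.
\end{itemize}
Here (a) is the Brownian maximal inequality, applied on dyadic intervals of $u$.
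Statement (b) is the maximal inequality for the positive martingale
$e^{\ell_{j,w'}}$. By the exponential martingale inequality, each instance of (c)
fails with probability at most $2\exp(-L^{5/2}/200)$.

On this event, and given (R1), the rest of the argument is deterministic. The function
\[
\chi(u)=\max_j\ \max_{|w|\le2L\sqrt u}|\ell_{j,w}(u)|
\]
is continuous, and $\chi(u_0)=O(N^{-10})$. Suppose that $\chi(u)\le L^{-2}/4$. The
function $R_j(x^*_j+w)$ is $e^{\ell_{j,w}}$ divided by its Gaussian average. By
(a), the ball $|w|\le2Lr$ contains the ball of radius $Lr$ about $y_j$. By (b),
its complement contributes at most $e^{-L^2/9}$ to that average. Hence
$|R_j(x^*_j+w)-1|\le L^{-2}$ for $|w|\le2Lr$, and $R_j\le e^{L^2/8}$ everywhere.
So $(u,y(u))$ is regular.

Suppose now that $\chi\le L^{-2}/4$ on the whole interval $[u,u_0]$. Then the path
is regular there, and so $\Gamma\le3$ there. Take $|w|\le2L\sqrt u$ and its grid
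point $w'$. At each $u'\in[u,u_0]$, Lemma \ref{influence} applies to $x_j^*+w'$
and $x_j^*$. It gives $|v|^2\le CL^{-8}/u'$, so that $\int|v|^2\le CL^{-7}$. By
(\ref{ito}) and (c) we obtain $\chi(u)\le L^{-2}/5$. Thus $\chi$ never reaches
$L^{-2}/4$ on $[u_1,u_0]$, which proves the lemma.
\end{proof}

We arrive at the main result, which we state for the full, untruncated discrepancy.

\begin{theorem}\label{main}
Assume (\ref{A}) and $N\ge N_0(A)$. Then
\begin{align}
\Var_\lambda F&\le\tfrac12\,\Ex_\lambda|\nabla F|^2+e^{-cL^2}\|F\|_\infty^2,\label{poinc}\\
\Var_\lambda F&\le(2N/u_1)\,\cD(F)+e^{-cL^2}\|F\|_\infty^2,\label{metro}
\end{align}
for all smooth, respectively bounded measurable, functions $F$ on $K^N$. Moreover,
for all $f\in L^2(K)$,
\begin{equation}\label{error}
\Ex_\lambda D_N\le(1+L^{-1})\,s(\lambda),\qquad
\Ex_\lambda\eta^2\le\frac{1+L^{-1}}N\sum_n\frac{|\hat f_n|^2}{1+\lambda\sigma_n^2}.
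\end{equation}
\end{theorem}

\begin{proof}
We work with the truncated discrepancy until the last paragraph. Put
$F_u(y)=\Ex_{u,y}F$ and $V(u)=\Ex\Var_{u,y(u)}F$. If $p$ is the density of $y(u)$
on the torus, then $p$ and $pF_u$ both solve the heat equation. It follows that
\[
V'(u)=-\frac d{du}\int pF_u^2=\Ex|\nabla F_u(y(u))|^2 .
\]
For a unit vector $e\in\R^{DN}$ we have $e\cdot\nabla F_u(y)=\Cov_{u,y}(F,\Psi)$, where
\[
\Psi=\sum_k\Psi_k(x_k),\qquad
\Psi_k(z)=-\sum_\mu e_k^\mu\,(\log\theta_u)'(z^\mu-y_k^\mu).
\]
These functions are bounded by $N^C$. Under $\gamma_u(\cdot-y_k)$ the second moment
of $\Psi_k$ is $I(u)|e_k|^2$, with $I(u)=\int_0^1(\theta_u')^2/\theta_u$.

Let $(u,y)$ be regular with $\Gamma\le3$. Write
$\Var\Psi=\frac12\Ex(\Psi(x)-\Psi(x'))^2$, and use (\ref{sb}) with $h=0$ on good
orbits. By Lemma \ref{gap}, (R2) and (\ref{tails}),
\begin{align*}
\Var_{u,y}\Psi&\le(1+L^{-11})\sum_k\Var_{u,y}\Psi_k+N^Ce^{-L^4/6}\\
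&\le(1+2L^{-2})I(u)+e^{-cL^2}.
\end{align*}
For all other $y$ we use $|\nabla F_u|\le N^C\|F\|_\infty$. The Cauchy--Schwarz
inequality and Lemma \ref{path} now give
\[
V'(u)\le(1+2L^{-2})I(u)V(u)+e^{-cL^2}\|F\|_\infty^2 .
\]
Since $I(u)=-2\frac d{du}\int_0^1\theta_u\log\theta_u$, we have
\[
\int_{u_1}^{u_0}I(u)\,du\le2\log\theta_{u_1}(0)\le\log\frac1{6u_1}.
\]
Also $L^{-2}\log(1/u_1)\to0$, and $\Var_\lambda F\le(1+O(N^{-10}))V(u_0)$.
Gronwall's lemma therefore yields
\begin{equation}\label{gron}
\Var_\lambda F\le\frac{V(u_1)}{5u_1}+e^{-cL^2}\|F\|_\infty^2 .
\end{equation}

The negative logarithm of the density of $P_{u_1,y}$ has Hessian at least
$1/(2u_1)$. The Brascamp--Lieb variance inequality thus gives
$V(u_1)\le2u_1\Ex_\lambda|\nabla F|^2$. This proves (\ref{poinc}) with the constant $2/5$.

For (\ref{metro}), let $\xi\in\R^{DN}$ have density $\gamma_{u_1}$, and let
$\xi^{(k)}$ be $\xi$ with $\xi_k$ resampled. Put $\tilde F(y)=\Ex F(y+\xi)$. Then
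\[
V(u_1)\le\int_{K^N}\Ex\bigl[P_\lambda(y+\xi)(F(y+\xi)-\tilde F(y))^2\bigr]dy .
\]
If $|\xi|$ and $|\xi^{(k)}|$ are at most $N\sqrt{u_1}$, the densities at $y$,
$y+\xi$ and $y+\xi^{(k)}$ agree within a factor $2$. The complementary events
contribute at most $e^{-N}\|F\|_\infty^2$ in what follows. Replace
$P_\lambda(y+\xi)$ by $2P_\lambda(y)$, and apply the Efron--Stein inequality
\[
\Var F(y+\xi)\le\tfrac12\sum_k\Ex\bigl(F(y+\xi)-F(y+\xi^{(k)})\bigr)^2 .
\]
Then replace $P_\lambda(y)$ by $2\min\{P_\lambda(y+\xi),P_\lambda(y+\xi^{(k)})\}$.
The outcome is $V(u_1)\le8N\cD(F)+e^{-N}\|F\|_\infty^2$. By (\ref{gron}) this
proves (\ref{metro}) with $8/5$ in place of $2$.

For (\ref{error}), let $f$ be $\sqrt2\cos(2\pi n\cdot z)$ or
$\sqrt2\sin(2\pi n\cdot z)$, and let $t=(1+\lambda\sigma_n^2)^{-1}\ge N^{-C}$. At the
noise level $u_0$ apply (\ref{sb}) with
\[
g_k=t(f(x_k)-f(x'_k)),\qquad h_k=(1-t)(f(x_k)-f(x'_k)).
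\]
Here $\Ex|g|^2\le(1+O(N^{-10}))2Nt^2$ and $\|h\|_G^2\le2Nt(1-t)$. Bad pairs are
negligible, so $\Var_\lambda\sum_kf(x_k)\le(1+L^{-10})Nt$. By translation
invariance the $S_n$ have mean zero and are mutually orthogonal. Thus
$\Ex_\lambda|S_n|^2\le(1+L^{-10})N/(1+\lambda\sigma_n^2)$ for every $n$.

Finally we restore the deleted modes. Variances, second moments and Dirichlet
forms change by factors within $e^{\pm1/N}$, and the deleted modes have
$\lambda\sigma_n^2\le N^{-2}$. The stated constants absorb these changes, and
summation over $n$ gives (\ref{error}).
\end{proof}

The last sum in (\ref{error}) is the function $B(t)$ of the master formula in
\cite{HK}, taken at $t=-\lambda/2$.

\section{Generating the ensemble}

The algorithm is ordinary simulated annealing. Let $J=\lceil N^{2A+1}\rceil$ and
$\lambda_i=i\lambda/J$. Start from independent uniform points. For
$i=1,\dots,J$, perform $\lceil N^2/u_1\rceil$ Metropolis steps at $\lambda_i$.

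\begin{theorem}\label{anneal}
Assume (\ref{A}) and $N\ge N_0(A)$.
\begin{itemize}
\item[(i)] The annealing takes at most $N^C$ steps. The law of its output is within
$e^{-cL^2}$ of $P_\lambda$ in total variation.
\item[(ii)] Let $s\ge2s(\lambda)$ satisfy $P_0(D_N\le s)\le1/2$, and let
$s'\le s-N^{-A}$. Then $\{s'\le D_N\le s\}$ has positive volume. Annealing with
rejection samples $U_{s',s}$ to within $e^{-cL^2}$ in total variation, in at most
$N^C$ steps.
\end{itemize}
The constants depend only on $A$, and in particular not on the dimension.
\end{theorem}

\begin{proof}
(i) We chain warm starts, as in \cite{HMRW}. Since $0\le D_N\le N^{A+1}$,
consecutive densities $P_{\lambda_i}$ agree within a factor $2$. Suppose that
stage $i$ starts exactly from $P_{\lambda_{i-1}}$, and let $F_t$ be the density
with respect to $P_{\lambda_i}$ after $t$ steps. Then $0\le F_t\le2$. The
transition operator is self-adjoint with spectrum in $[0,1]$, so
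$\Var F_{t+1}\le\Var F_t-\cD(F_t)$. By (\ref{metro}),
\[
\Var F_t\le4(1-u_1/2N)^t+4e^{-cL^2}.
\]
Each stage thus adds at most $e^{-cL^2}$ to the total variation error, and there
are at most $N^C$ stages.

(ii) A trial chooses $i$ uniformly from $\{0,\dots,J\}$, anneals up to $\lambda_i$,
and accepts the result with probability
\[
1_{\{s'\le D_N\le s\}}\,e^{-\lambda_i(s-D_N)/2}.
\]
If the samples were exact, an accepted one would have exactly the law $U_{s',s}$,
whatever the value of $i$. It remains to bound the acceptance probability.

By (\ref{error}) and Markov's inequality, $P_\lambda(D_N\le s)\ge1/4$. As
consecutive densities agree within a factor $2$, some $i$ has
$1/4\le P_{\lambda_i}(D_N\le s)\le1/2$. Apply (\ref{metro}) at this $\lambda_i$ to
the indicator of $\{D_N\le s\}$. It shows that a stationary step leaves this set
with probability at least $u_1/16N$. By the choice of $u_1$, a step changes $D_N$
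by less than $N^{-A}$, except with probability $e^{-N}$. Hence
\[
P_{\lambda_i}(s-N^{-A}\le D_N\le s)\ge u_1/20N .
\]
On this event the sample is accepted with probability at least $e^{-1/2}$. So a
trial succeeds with probability at least $N^{-C}$, and a polynomial number of
trials all fail with probability at most $e^{-N}$. By (i), the use of approximate
samples adds an error of at most $N^Ce^{-cL^2}$.
\end{proof}

\section{Two models: uniform strengths and diaphony}

In the simple model of \cite{HK}, a set of $2M$ modes has $\sigma_n^2=1/2M$, and
all other strengths vanish. Here $M(\lambda)\le2M$ and $s(\lambda)\le2M/\lambda$
for all $\lambda$. Suppose that the frequencies are polynomially bounded and that
$1+2M\le N/L^{40}$. Then $\lambda$ may be any fixed power of $N$. Whatever the
shape of the set of modes, we can therefore draw an almost uniformly random point
set among those with $D_N\le N^{-b}$, for any fixed $b>0$, in polynomial time.

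The realistic model of \cite{HK} is the case $D=\alpha=1$ of
\begin{equation}\label{kor}
\sigma_n=\prod_{\mu=1}^D\max(1,|n^\mu|)^{-\alpha},\qquad\alpha>1/2 .
\end{equation}
For $\alpha=1$, the quantity $\sqrt{D_N/N}$ is the classical diaphony. Positivity
of the Fej\'er kernel gives $\sum_{0<|j|<2N}|S_{je_1}|^2\ge N^2$. Every point set
therefore has
\[
D_N\ge4^{-\alpha}N^{1-2\alpha}.
\]
We can generate the ensemble down to a power of $\log N$ times this bound.

\begin{corollary}
Fix $D$ and $\alpha>1/2$, take the strengths (\ref{kor}), and let $N$ be large. For every
\[
s\ge N^{1-2\alpha}(\log N)^{2\alpha(D+40)},
\]
the uniform law on $\{D_N\le s\}$ can be sampled in a polynomial number of steps,
to within $e^{-c\log^2N}$ in total variation. The same holds for $P_\lambda$ with
$\lambda=(N/\log^{D+40}N)^{2\alpha}$. Under this $P_\lambda$ the estimate of the
integral is unbiased, and
\[
(\Ex_\lambda\eta^2)^{1/2}\le2N^{-\alpha-1/2}(\log N)^{\alpha(D+40)}
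\Bigl(\sum_n|\hat f_n|^2/\sigma_n^2\Bigr)^{1/2}.
\]
\end{corollary}

\begin{proof}
For $t\ge2$ there are $O(t\log^{D-1}t)$ modes with $\sigma_n\ge t^{-\alpha}$. A dyadic
summation gives
\[
M(\lambda)=O(\lambda^{1/(2\alpha)}\log^{D-1}\lambda)=O(N/\log^{41}N).
\]
Thus (\ref{A}) holds for any fixed $A>\max\{2\alpha,1/(2\alpha-1)\}$, and
$2s(\lambda)=2M(\lambda)/\lambda\le N/\lambda\le s$. If $P_0(D_N\le s)>1/2$, plain
rejection from independent points suffices. Otherwise we use Theorem
\ref{anneal}(ii) with $s'=-1$. The remaining claims follow from Theorem
\ref{anneal}(i) and (\ref{error}).
\end{proof}

\section{A hard model: more modes than points}

We finally show that the condition on $M(\lambda)$ cannot be relaxed by much. Our
examples are built from the normalized Fej\'er kernel
\[
\mathcal F_m(t)=\Bigl(\frac{\sin\pi mt}{m\sin\pi t}\Bigr)^2
=\frac1m\sum_{|n|<m}\Bigl(1-\frac{|n|}m\Bigr)e^{2\pi int}.
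\]

\begin{theorem}\label{hard}
Take $\lambda=N^8$, and consider finitely supported strengths that satisfy the
first condition in (\ref{A}) with $A=8$.
\begin{itemize}
\item[(i)] For $D=1$ and all large $N$ there are such strengths, with
$M(\lambda)\le2N$, for which (\ref{poinc}) fails. It fails even if $1/2$ is replaced
by any fixed power of $N$.
\item[(ii)] Fix $\tau>0$ and $D=2$. Suppose that a randomized algorithm, given $N$ and
any such strengths with rational $\sigma_n^2$ and $M(\lambda)\le N^{1+\tau}$, runs in
time polynomial in $N$ and the input length. Suppose that it outputs, to accuracy
$N^{-10}$ in each coordinate, a point set whose law is within $1/4$ of $P_\lambda$ in
total variation. Then $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{theorem}

\begin{proof}
In both parts $\beta=\tilde\beta-\int\tilde\beta$. Here $\tilde\beta$ is a
trigonometric polynomial of degree at most $N$ in each variable, with nonnegative
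coefficients and with $0\le\tilde\beta\le2N$. Up to an additive constant,
$D_N=T/N$, where
\[
T(x)=\sum_{k\ne l}\tilde\beta(x_k-x_l)\ge0 .
\]
By Bernstein's inequality, moving all coordinates by at most $N^{-10}$ changes $T$
by $O(N^{-6})$. If $T$ has a zero, then $T=O(N^{-6})$ on a set of volume at least
$N^{-20N}$. In that case
\begin{equation}\label{frozen}
P_\lambda(T>N^{-5})\le N^{20N}e^{-N^2/2+O(N)}\le e^{-N}.
\end{equation}

(i) Take $\tilde\beta=\mathcal F_N$. Equidistant points have $T=0$. By
(\ref{frozen}), the points are at least $1/(2N)$ apart, except with probability
$e^{-N}$. Let $F$ be the orientation $\pm1$ of $x_1,x_2,x_3$ on the circle,
smoothed over distances $1/(8N)$. Then $\Var_\lambda F\to1$, while
$\|F\|_\infty\le1$ and $\Ex_\lambda|\nabla F|^2=O(N^2e^{-N})$.

(ii) It is NP-complete to decide whether a circulant graph has a clique of a given
size \cite{CGV}. Let the graph have vertex set $\Z/p\Z$, with $i$ and $j$ adjacent
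when $i-j\in Y$, where $Y=-Y$ and $0\notin Y$. Let $2\le q\le p$ be the required
size; we may assume that $p$ is large. Put $m=p^{\lceil2/\tau\rceil}$, $N=mq$, and
\[
\kappa(t)=p\,\mathcal F_p(t)+\sum_{j\in(\Z/p\Z)\setminus Y}\mathcal F_p(t-j/p),\qquad
\tilde\beta(z)=\mathcal F_m(z^1)\,\kappa(z^2).
\]
The Fourier coefficients of $\kappa$ are those of $\mathcal F_p$, multiplied by
$p+\sum_{j\notin Y}\cos(2\pi nj/p)\ge0$. There are at most $4mp\le N^{1+\tau}$
modes. We round the $\sigma_n^2$ to rationals with total error at most $N^{-10}$,
which changes $P_\lambda$ by a factor $1+O(1/N)$.

If $X$ is a clique of size $q$, then the $N$ points $(i/m,j/p)$ with $0\le i<m$ and
$j\in X$ have $T=0$.

Conversely, suppose that some point set has $T\le N^{-4}$. By averaging, some arc
of length $(1-\frac1{2q})/m$ contains the first coordinates of at least $q$ points.
Let $t_1,\dots,t_q$ be the second coordinates of $q$ of these. For any two of them
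the factor $\mathcal F_m$ is at least $(\pi q)^{-2}$, so that
$\kappa(t_k-t_l)<p^{-2}$ for $k\ne l$. Since $\kappa(t)\ge\sin^2(\pi pt)/p$, the
number $p(t_k-t_l)$ is within $1/4$ of an integer $j_{kl}$. Since
$\mathcal F_p(t)>1/2$ for $|pt|\le1/4$, this integer lies in $Y$ modulo $p$. With
$j_{11}=0$, the integer $j_{kl}-j_{k1}+j_{l1}$ has absolute value at most $3/4$,
and so vanishes. Hence the residues $j_{k1}$ form a clique of size $q$.

We now run the supposed algorithm, evaluate $T$ on its output to accuracy
$N^{-6}$, and answer yes if the value is at most $N^{-4}/2$. If there is no clique,
we never answer yes. If there is one, (\ref{frozen}) shows that we answer yes with
probability at least $1/2$.
\end{proof}

\section{Conclusions and outlook}

For translation-invariant quadratic discrepancies with polynomially bounded
parameters, the worst-case complexity of generating the Gibbs ensemble changes at
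$M=N^{1+o(1)}$. Below $N/(D\log N)^{40}$ constrained modes, annealing succeeds in
polynomial time, and with rejection it also generates the conditioned ensemble. At
$N^{1+\tau}$ modes no polynomial algorithm handles all discrepancies, unless
$\mathrm{NP}=\mathrm{RP}$. In the first range one need no longer assume that a
point set is typical of its discrepancy, since a typical one can be drawn.

Several questions remain. We have not optimized the exponent $40$, and do not know
whether $M\le cN$ suffices. Our inequalities do not give mixing from an arbitrary
starting point. Translation invariance enters both in Lemma \ref{entropy} and
through the uniform marginals, so that the $L_2$ star discrepancy and non-uniform
target densities are not covered. Finally, the constant in (\ref{poinc}) is of
order one, and the high degree of our running time comes from the very short
Metropolis steps and the cautious cooling schedule. Better discretizations of the
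Langevin dynamics may therefore be much faster.

\end{document}
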